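# Sharp Particle-Budget Thresholds for Multiuser Counting with Exponential Delays or Long Counting Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver can count the positive observations of $K$ transmitters from the particles they release. Zhang and Akan bounded the particle budget needed for an exact count and left its leading constant open. We determine this constant in two settings, for independent equiprobable bits and particles that are eventually absorbed with probability $p\in(0,1)$. Fix $0<b<1$. With $M=K^{b+o(1)}$ counting intervals and a symbol duration $T$ such that $T/M\to\infty$, the minimum budget is asymptotic to $4(1-p)K^2\ln M/(pM)$, whatever the delay distribution. For exponential delays of rate $\lambda$, we find the constant whenever $\min\{\lambda T,M\}=K^{b+o(1)}$, including the case $M=\infty$ in which all arrival times are observed. The answer changes form at $p=2/3$. For $p\le2/3$, the budget with all arrival times is asymptotic to $8\sqrt{1-p}\,K^2\ln(\lambda T)/(p\lambda T)$, and every fixed sampling rate has a larger constant. For $p>2/3$, a positive release spacing and a finite sampling rate attain the optimum. In both settings, a budget smaller by any fixed factor makes the error probability tend to one.

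## I. Introduction

Devices that signal with identical particles can report an aggregate without being identified. Since particles are delayed or lost at random, an exact aggregate requires many of them. Staggering the releases reduces the noise faced by each device, but it also makes successive signals overlap.

Particle scaling laws for a single link were studied in [2], and computation over a shared channel in [3]. Leading constants for exact counting are known when bits can be queried individually and adaptively through noise [4]. In a particle network there is no feedback, and the noise depends on the chosen releases.

The closest work is that of Zhang and Akan [1], whose model we use. When the scarcer of the duration and the number of counting intervals grows as $K^b$ with $0<b<1$, they place the minimum budget between $\Omega(K^{2-b})$ and $O(K^{2-b}\ln K)$. Their upper bound uses groupwise on–off keying counting (GOC) with decision feedback. They list the leading constants and the logarithmic gap as open. We ask exactly how much any release rule and decoder can save in this polynomial regime. We obtain three results.

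1. **Long counting intervals.** For every delay distribution in the model, $M=K^{b+o(1)}$ interval counts require $(4-o(1))(1-p)K^2\ln M/(pM)$ particles. GOC attains this bound when $T/M\to\infty$. Diffusion to an absorbing sphere is included.

2. **Exponential delays.** We determine the leading constant for every ratio of duration to number of intervals, and for all arrival times. It is attained by GOC releases with a decoder that recovers the total without needing the group sums to be correct.

3. **A transition at $p=2/3$.** With exponential delays, some finite sampling rate matches the leading constant for all arrival times if and only if $p>2/3$.

The lower bounds rest on a reduction to the trace of a matrix built from particle covariances. The reduction uses a soft-covering argument in the style of [5]. From [1] we take the sampling of both release sequences, the comparison of adjacent binomial laws, and the hiding of a few bits. Lemma 3 adapts their release-order argument, which builds on [6]. The trace is bounded using the determinant identity behind the Thouless formula [7], in the spirit of Jacobi-matrix sum rules [8]. The decoder uses noise whitening [9] and is related to faster-than-Nyquist signaling [10].

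Section II gives the model, and Section III treats general delay distributions. Sections IV and V establish the limits for exponential delays. Section VI evaluates the constants.

## II. Release Rules, Observations, and Thresholds

### A. Releases and costs

Transmitter $i$ holds a bit $W_i$, and the $K$ bits are independent and equiprobable. It chooses a finite sequence of release times in $[0,T]$ from a distribution that depends only on $W_i$. Given the bits, the transmitters choose independently.

A scheme has *particle budget* $N_{\rm tot}$ if transmitter $i$ never releases more than $N_i$ particles and $\sum_iN_i\le N_{\rm tot}$. Its *expected cost* $B$ is the mean total number released.

### B. Arrivals and observations

Independently of everything else, a particle is absorbed within time $t$ of its release with probability $F(t)$. The function $F$ is fixed, vanishes for $t\le0$, is positive for $t>0$, and tends to $p\in(0,1)$. Put $q=1-p$. *Exponential delays* means $F(t)=p(1-e^{-\lambda t})$.

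The receiver observes the numbers of absorptions in $M$ intervals that partition $(0,T]$. The designer chooses the intervals in advance. We write $M=\infty$ when all absorption times up to $T$ are observed. Particles carry no labels.

Let $P_{\rm e}$ be the probability that the receiver's estimate differs from $U=\sum_iW_i$. Let $N^\star_\epsilon$ and $B^\star_\epsilon$ be the infima of the two costs subject to $P_{\rm e}\le\epsilon$.

### C. Sharp thresholds

All limits are as $K\to\infty$, with $T$ and $M$ depending on $K$. A sequence $R_K$ is a *sharp threshold* if the following hold for every fixed $\gamma\in(0,1)$.

- **Achievability.** Some schemes have $N_{\rm tot}\le(1+\gamma)R_K$, $B\le(1+\gamma)R_K/2$, and $P_{\rm e}\to0$.
- **Strong converse.** All schemes with $N_{\rm tot}\le(1-\gamma)R_K$ or $B\le(1-\gamma)R_K/2$ have $P_{\rm e}\to1$.

In that case $N_\epsilon^\star\sim R_K$ and $B_\epsilon^\star\sim R_K/2$ for every fixed $\epsilon\in(0,1)$.

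We use Bernstein's inequality in the following form [11, Thm. 1.4]. If $X_k$ are independent, centered, symmetric $J\times J$ matrices with $\|X_k\|\le R$ and $\|\sum_k\mathbb EX_k^2\|\le v$, then
$$
\Pr\Big\{\Big\|\sum_kX_k\Big\|\ge s\Big\}\le2J\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).\tag{1}
$$
The scalar inequality is the case $J=1$.

## III. Particle-Budget Thresholds with Interval Counts

### A. A lower bound from particle covariances

A *count channel* has $J$ bins and a set of particle types $f\in[0,1]^J$ with $\|f\|_1\le p$. Each particle of type $f$ is independently recorded in bin $j$ with probability $f(j)$ and is otherwise lost. Its record, a unit vector or zero, has covariance $C(f)=\operatorname{diag}f-ff^{\mathsf T}$. The output $Y$ is the sum of the records.

For a multiset of types, define
$$
A=\sum_f ff^{\mathsf T},\qquad \Sigma=I+\sum_fC(f).\tag{2}
$$
Call $\Phi>0$ a *trace bound* if $\operatorname{tr}(\Sigma^{-1}A)\le\Phi$ for every multiset of size at most $K^3$.

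Each transmitter draws a *description*, independently of the bits and the other transmitters. It specifies the multisets $\mathcal P_i^0,\mathcal P_i^1$ to be released for the two inputs. Put $n_i=\max_w|\mathcal P_i^w|$. Sampling both release sequences in advance puts every interval-count scheme in this form. Under the two cost constraints, respectively,
$$
\sum_i\mathbb En_i\le N_{\rm tot},\qquad \sum_i\mathbb En_i\le2B.\tag{3}
$$

We give the receiver all descriptions. We also allow a *side record* that is independent of $Y$ given the descriptions and bits. Let $\iota_i$ be the total variation distance between its laws for $W_i=0$ and $W_i=1$, given the descriptions and the other bits.

**Lemma 1 (Trace lower bound).** *Fix $b,c,\gamma\in(0,1)$. Suppose that $J\le K^{1-c}$, that $\sum_i\mathbb En_i\le Kn$ with $n=K^{1-b+o(1)}$, and that $\sum_i\mathbb E\iota_i=o(K)$. If a trace bound $\Phi$ satisfies*
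$$
n\Phi\le4(1-\gamma)\,bK\ln K,
$$
*then $P_{\rm e}\to1$ for every decoder.*

*Proof.* We bias the particle records so as to cancel the signals of a few randomly chosen transmitters. We show that the bias is undetectable and that it hides their bits.

Fix an integer $\ell\ge2$ and $\theta\in(0,1/2]$ with $(1+3\theta)(1-\gamma)/(1-\theta)\le1-\gamma/2$. Put $\eta=K^{-c/2}$ and $a=(1-\theta)/2$. Implied constants may depend on the fixed parameters. Inequalities between vectors are entrywise.

With probability $1-o(1)$, the descriptions contain at most $Kn\ln K$ particles, the conditional mean of $\sum_i\iota_i$ is $o(K)$, and
$$
\sum_i\frac{n}{n_i+\theta n}\ge\frac K{1+2\theta}.\tag{4}
$$
The first two claims follow from Markov's inequality. The summands in (4) are independent and bounded, and their sum has mean at least $K/(1+\theta)$ by Jensen's inequality. Fix such descriptions. All estimates below are uniform in this choice.

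*1) Removing dominant transmitters.* Let $g_i^w=\sum_{f\in\mathcal P_i^w}f$ and $g_i=g_i^0+g_i^1$. Start with $\mathcal K=\{1,\dots,K\}$ and put $d=\mathbf 1+\sum_{i\in\mathcal K}g_i$. While $g_i(j)>\eta d(j)$ for some $i\in\mathcal K$ and some $j$, remove $i$ and update $d$.

Each removal lowers the nonnegative quantity $\sum_j\ln d(j)$ by at least $\eta$. Hence there are $O(J\ln K/\eta)=o(K)$ removals. Afterwards, $g_i\le\eta d$ for all $i\in\mathcal K$.

Form (2) from both multisets of all transmitters in $\mathcal K$, and let $D=\operatorname{diag}d$. Then $\Sigma=D-A$ and $A\mathbf 1\le pd$. Cauchy–Schwarz gives $A\preceq pD$, so $\Sigma\succeq qD$. The series $\Sigma^{-1}=\sum_{k\ge0}(D^{-1}A)^kD^{-1}$ shows that $\Sigma^{-1}$ has nonnegative entries and that $\Sigma^{-1}d\le\mathbf 1/q$.

For $i\in\mathcal K$, set $h_i=\Sigma^{-1}(g_i^1-g_i^0)$ and $\bar h_i=\Sigma^{-1}g_i$. Then
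$$
|h_i|\le\bar h_i\le\frac\eta q\mathbf 1,\qquad
\sum_{i\in\mathcal K}\bar h_i\le\frac1q\mathbf 1,\qquad
g_i+A\bar h_i=D\bar h_i.\tag{5}
$$

*2) Finding many weak signals.* Let $e_i=h_i^{\mathsf T}\Sigma h_i$, and let $\pi_i$ be the sum of $f^{\mathsf T}\Sigma^{-1}f$ over both multisets of transmitter $i$. Then $\sum_{i\in\mathcal K}\pi_i\le\Phi$. Nonnegativity of $\Sigma^{-1}$ and Cauchy–Schwarz give
$$
e_i\le\sum_w(g_i^w)^{\mathsf T}\Sigma^{-1}g_i^w\le n_i\pi_i.
$$
Let $\mathcal G=\{i\in\mathcal K:e_i\le(1+3\theta)n\Phi/K\}$. Summing $\pi_i\ge e_i/(n_i+\theta n)$ over $\mathcal K\setminus\mathcal G$ and using (4) yields
$$
\frac1{1+3\theta}\ge\frac1{1+2\theta}-\frac{|\mathcal G|+o(K)}{\theta K}.
$$
Thus $|\mathcal G|=\Omega(K)$.

*3) Tilting the records.* Mark each transmitter in $\mathcal K$ independently as a *reserve* with probability $\theta$. Let $\omega$ denote the marks and all the bits. Let $\mathcal B$ be the particles actually released by the unmarked transmitters in $\mathcal K$. Let $\nu$ be the mean count vector of the reserves, given $\omega$.

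Call $\omega$ *regular* if $\mathbf 1+\nu\ge\theta d/4$ and
$$
\Big\|D^{-1/2}\Big(\sum_{f\in\mathcal B}C(f)-a(\Sigma-I)\Big)D^{-1/2}\Big\|\le\eta^{1/3}.
$$
The normalized matrix contributions of the transmitters are independent and positive semidefinite, have norm at most $\eta$, and have total mean at most $I$. Thus (1) applies with $R=v=\eta$. It applies in the same way to each $\nu(j)/d(j)$, where $\mathbb E\nu=\theta(d-\mathbf 1)/2$. Hence $\omega$ is regular with probability $1-o(1)$.

Given $\omega$, let $X$ be the count vector of $\mathcal B$, and put $\psi(u)=\ln\mathbb Ee^{u^{\mathsf T}X}$. *Tilting by $u$* multiplies the law of the records by $L(u)=e^{u^{\mathsf T}X-\psi(u)}$. The records remain independent. If $\|u\|_\infty=O(\eta)$, the outcome probabilities of each particle change by factors $1+O(\eta)$, and so does the variance of any function of its record. For regular $\omega$ and such $u$, it follows that
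$$
\big\|D^{-1/2}\big(\nabla^2\psi(u)-a(\Sigma-I)\big)D^{-1/2}\big\|=O(\eta^{1/3}).\tag{6}
$$
For $i\in\mathcal G$, define $u_i=(1-2W_i)h_i/(2a)$. Since $\Sigma\succeq qD$, we have $u_i^{\mathsf T}Du_i=O(\ln K)$.

*4) A random tilt is undetectable.* Fix a regular $\omega$. Under the tilt $u_i$, (6) shows that $\ln L(u_i)$ has variance $O(\ln K)$ and mean
$$
\int_0^1s\,u_i^{\mathsf T}\nabla^2\psi(su_i)u_i\,ds\le\frac{e_i}{8a}+o(1)\le(1-\gamma/2)\,b\ln K+o(1).
$$
Put $\Lambda=K^{(1-\gamma/4)b}$ and $\tilde L_i=L(u_i)\mathbb 1\{L(u_i)\le\Lambda\}$. Chebyshev's inequality under the tilt gives $\mathbb E\tilde L_i=1-o(1)$, where $\mathbb E$ is the untilted expectation.

For large $K$ and $\|u\|_\infty=O(\eta)$, bounding the covariance of each particle separately gives
$$
|u_i^{\mathsf T}\nabla^2\psi(u)u_k|\le c_{ik}:=16\,\bar h_i^{\mathsf T}(D+A)\bar h_k.
$$
We also have
$$
\psi(u+v)-\psi(u)-\psi(v)=\int_0^1\!\!\int_0^1u^{\mathsf T}\nabla^2\psi(su+tv)\,v\,ds\,dt.
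$$
Consequently, for any $m\le\ell$ indices in $\mathcal G$, with repetitions allowed,
$$
\Big|\psi\Big(\sum_{s=1}^mu_{i_s}\Big)-\sum_{s=1}^m\psi(u_{i_s})\Big|\le\sum_{s<t}c_{i_si_t}.\tag{7}
$$

By (5), $\sum_{i,k}c_{ik}=O(\|d\|_1)\le K^{2-b+o(1)}$. Writing $\operatorname{av}$ for an average over indices in $\mathcal G$, we obtain $\Lambda\operatorname{av}c_{ik}=o(1)$. By (7),
$$
\mathbb E\tilde L_i\tilde L_k\le\min\{\Lambda,e^{c_{ik}}\}\le1+\Lambda c_{ik}.
$$
Therefore $\bar L=\operatorname{av}\tilde L_i$ tends to one in mean square.

For $\mathcal A=(i_1,\dots,i_\ell)\in\mathcal G^\ell$, write $u_{\mathcal A}=\sum_su_{i_s}$. Using (7) and $e^{-x}\ge1-x$,
$$
\operatorname{av}L(u_{\mathcal A})\ge\bar L^\ell-\binom\ell2\bar L^{\ell-2}\operatorname{av}(c_{ik}\tilde L_i\tilde L_k).
$$
The last average has mean at most $\Lambda\operatorname{av}c_{ik}=o(1)$, so the right side tends to one in probability. The left side is nonnegative and has mean one. It therefore tends to one in $L^1$.

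We may thus draw $\mathcal A$ uniformly from $\mathcal G^\ell$, independently of $\omega$, and tilt by $u_{\mathcal A}$, while leaving the side record unchanged. This alters the success probability of any decoder by $o(1)$.

*5) The tilt cancels the selected signals.* In the new experiment, reveal $\mathcal A$, the marks, and all bits outside $\mathcal A$. Put $\bar h=\sum_s\bar h_{i_s}$. With probability $1-o(1)$, the revealed data have the following properties.

- The indices are distinct, and all $2^\ell$ values $w$ of the hidden bits give regular $\omega$.
- We have $\|\bar h\|_1=o(1)$, since its mean is $O(J/K)$ by (5).
- The laws of the side record for different $w$ are within $o(1)$ in total variation. Indeed, each change of one hidden bit has expected cost $o(1)$.

Fix such data and write $\|z\|_d^2=\sum_jz(j)^2/d(j)$. Split $Y=Y_{\rm res}+Y^w$, where $Y_{\rm res}$ comes from the reserves outside $\mathcal A$. This vector is independent of $Y^w$, and its law does not depend on $w$.

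Let $Y^\circ$ be the sum of untilted copies of the records in $Y^w$ whose transmitters lie outside $\mathcal A$. Couple each record maximally with its copy, independently across particles, using the same copies for all $w$. By (6),
$$
\begin{aligned}
\mathbb E(Y^w-Y^\circ)&=\sum_{i\in\mathcal A}g_i^{w_i}+\nabla\psi(u_{\mathcal A})-\nabla\psi(0)\\
&=\frac12\sum_{i\in\mathcal A}g_i-au_{\mathcal A}+z^w,
\end{aligned}
$$
where $\|z^w\|_d^2=O(\eta^{2/3}\ln K)$. Also $\|au_{\mathcal A}\|_d\le\|\bar h\|_1=o(1)$.

For a particle of type $f$, the coupled records differ in coordinate $j$ with probability $O\big(f(j)[\bar h(j)+f^{\mathsf T}\bar h]\big)$. Including the particles of the hidden transmitters and using (5),
$$
\operatorname{Var}(Y^w-Y^\circ)_j=O\Big(\Big[D\bar h+A\bar h+\sum_{i\in\mathcal A}g_i\Big]_j\Big)=O\big(d(j)\bar h(j)\big).
$$
Dividing by $d(j)$ and summing gives $o(1)$. Since $\frac12\sum_{i\in\mathcal A}g_i$ does not depend on $w$,
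$$
\mathbb E\|Y^w-Y^{w'}\|_d^2=o(1)\quad\text{for all }w,w'.\tag{8}
$$

*6) The reserves hide the remaining difference.* Generate $Y_{\rm res}$ by letting each particle select bin $j$ with probability $f(j)/p$, or select no bin, and then be recorded with probability $p$. Given the numbers $m_j$ selecting the bins, the counts are independent with laws $\operatorname{Bin}(m_j,p)$.

Relative to $\operatorname{Bin}(m+1,p)$, the laws $\operatorname{Bin}(m,p)$ and $1+\operatorname{Bin}(m,p)$ have mass ratios $(m+1-y)/[(m+1)q]$ and $y/[(m+1)p]$ at $y$. Both ratios have variance $O(1/(m+1))$. The squared Hellinger distance between these two laws is therefore $O(1/(m+1))$.

Since $m_j$ is a sum of independent indicators,
$$
\mathbb E\frac1{m_j+1}=\int_0^1\mathbb Es^{m_j}\,ds\le\int_0^1e^{-(1-s)\mathbb Em_j}\,ds\le\frac2{1+\mathbb Em_j}.
$$
Regularity gives $1+\mathbb Em_j\ge(\theta/4-\ell\eta)d(j)$. Now apply the Hellinger triangle inequality within each bin, and subadditivity of its square across bins. For every integer vector $z$, the laws of $Y_{\rm res}$ and $Y_{\rm res}+z$ are then within $O(\|z\|_d)$ in total variation.

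By (8), the laws of the whole observation for different $w$ are within $o(1)$. The hidden bits are uniform, so
$$
\limsup(1-P_{\rm e})\le2^{-\ell}\binom\ell{\lfloor\ell/2\rfloor}.
$$
Letting $\ell\to\infty$ completes the proof. ∎

### B. The threshold for long counting intervals

GOC [1, Sec. V-B] divides the transmitters into $G$ groups of nearly equal size. At time $(g-1)\Delta$, each transmitter $i$ in group $g$ releases $nW_i$ particles. The two costs are $Kn$ and $Kn/2$.

Let $U_g$ be the input sum of group $g$. If $G=K^{b+o(1)}$ with $0<b<1$, then (1) shows that, with probability $1-o(1)$,
$$
\max_gU_g\le\bar U,\qquad\text{for a deterministic }\bar U=(1+o(1))\frac K{2G}.\tag{9}
$$

**Theorem 1 (Long counting intervals).** *Let $F$ be as in Section II, and let $M=K^{b+o(1)}$ with $0<b<1$. The strong converse holds at*
$$
R_K=\frac{4q}{p}\,\frac{K^2\ln M}{M}
$$
*for arbitrary durations $T$. If $T/M\to\infty$, then $R_K$ is a sharp threshold.*

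*Proof.* For any multiset of types, the inequalities $A\preceq pD$ and $\Sigma\succeq qD$ hold with $D=\Sigma+A$. Thus $\Phi=Mp/q$ is a trace bound. Lemma 1 and (3) give the strong converse.

For achievability, use GOC with $G=M$, $\Delta=T/M$, and $n=\lceil(1+\gamma/2)R_K/K\rceil$. The decoder of [1] subtracts the estimated mean contribution of earlier groups, divides by $nF(\Delta)$, and rounds. By induction, it is correct if every count is at distance less than $nF(\Delta)/2$ from its conditional mean.

Under (9), each count has conditional variance at most
$$
n\bar U\,\big[F(\Delta)(1-F(\Delta))+p-F(\Delta)\big]=(1+o(1))\,n\bar Upq.
$$
By (1), each count fails with probability at most $2\exp[-(1-o(1))npM/(4qK)]=o(1/M)$. A union bound completes the proof. ∎

## IV. Duration Limits with Exponential Delays

When intervals are short, different releases produce overlapping arrivals and the trace is smaller. We bound it for exponential delays, allowing arbitrary release times and amounts. In the lemmas and proofs below, time is scaled so that $\lambda=1$.

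### A. The release-spacing function

For $\Delta\ge0$, put $\zeta=\tanh(\Delta/2)$ and
$$
S(\Delta)=\frac{p\,\zeta}{\sqrt{q(1-p\zeta^2)}},\qquad\text{so that}\qquad
S'(\Delta)=\frac{p(1-\zeta^2)}{2\sqrt q\,(1-p\zeta^2)^{3/2}}.\tag{10}
$$
For $\Delta>0$, the sign of $S''$ is that of $3p-2-p\zeta^2$. The function $S-\Delta S'$ vanishes at zero, has derivative $-\Delta S''$, and tends to $p/q$.

If $p\le2/3$, this function is positive for $\Delta>0$, and we set $\Delta_*=0$. If $p>2/3$, it has exactly one positive zero $\Delta_*$, which solves
$$
\Delta_*=\big(1-p\tanh^2(\Delta_*/2)\big)\sinh\Delta_*.\tag{11}
$$
In both cases, $S(\Delta)/\Delta$ has its unique maximum at $\Delta_*$ and decreases strictly afterwards. Its value at zero is understood as $p/(2\sqrt q)$. Moreover,
$$
p\zeta^2\ge3p-2\quad\text{and}\quad S(\Delta)\ge\Delta S'(\Delta)\qquad\text{for }\Delta\ge\Delta_*.\tag{12}
$$

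### B. Bounding the trace

A *grid channel* has release times $0\le s_1<\dots<s_J\le T+1$ and bins $(s_j,s_{j+1}]$, where $s_{J+1}=T+2$. Put $r_j=e^{-(s_{j+1}-s_j)}$. A release at $s_k$ has the type $f_k$ given by
$$
f_k(j)=p(1-r_j)\prod_{k\le l<j}r_l\quad(j\ge k),\qquad f_k(j)=0\quad(j<k).
$$

**Lemma 2 (Trace bound for arbitrary grids).** *Fix $\Delta\ge\Delta_*$. Every grid channel with $J\le K$ has a trace bound*
$$
\Phi=S'(\Delta)\,T+[S(\Delta)-\Delta S'(\Delta)]\,J+O(\ln K),
$$
*where the implied constant depends only on $p$ and $\Delta$.*

*Proof.* *1) A tridiagonal matrix.* Let $\mu_k$ be the multiplicity of $f_k$ plus $1/J$. Put $A_\mu=\sum_k\mu_kf_kf_k^{\mathsf T}$ and $C_\mu=\sum_k\mu_kC(f_k)$. Since $C(f_k)\preceq I$, we have $C_\mu\preceq\Sigma$. Also $A\preceq A_\mu$, so it suffices to bound $\operatorname{tr}(C_\mu^{-1}A_\mu)$.

Set $x_1=\mu_1$, $x_{k+1}=r_kx_k+\mu_{k+1}$, and $c_k=x_kr_k/(1-r_k)$. For $u\in\mathbb R^J$, let $v_k=f_k^{\mathsf T}u$ and $v_{J+1}=0$. This change of variables is invertible, because $p(1-r_k)u_k=v_k-r_kv_{k+1}$. Expanding the squares gives
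$$
\sum_k\frac{x_k(v_k-r_kv_{k+1})^2}{1-r_k}=\sum_kc_k(v_k-v_{k+1})^2+\sum_k\mu_kv_k^2.\tag{13}
$$
The left side is $p\,u^{\mathsf T}(C_\mu+A_\mu)u$, and the last sum is $u^{\mathsf T}A_\mu u$.

Let $Q$ be the matrix of the form $\sum_kc_k(v_k-v_{k+1})^2$ in the coordinates $\sqrt{\mu_k}\,v_k$. It is tridiagonal and positive definite. Denote its eigenvalues by $\rho_j$, and put $z_j=q/(q+\rho_j)\in(0,1)$ and $\kappa=q/p$. Then
$$
\operatorname{tr}(C_\mu^{-1}A_\mu)=\sum_j\frac p{q+\rho_j}=\frac1\kappa\sum_jz_j.\tag{14}
$$

*2) Constraints on the eigenvalues.* The two difference maps in (13) are triangular with unit diagonal. Hence $\det Q=\prod_kc_k/\mu_k$ and $\det(I+Q)=\det Q/\prod_kr_k$. It follows that
$$
\sum_j\ln\frac{1+z_j/\kappa}{1-z_j}=\sum_j\ln(1+1/\rho_j)=s_{J+1}-s_1\le T+2.\tag{15}
$$

The superdiagonal entries of $Q$ are $-c_k/\sqrt{\mu_k\mu_{k+1}}$. For real $E$ outside the spectrum, Cramer's rule gives
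$$
\frac{\sqrt{\mu_1\mu_J}}{c_J}\,\frac{\det Q}{|\det(Q-EI)|}=\big|(Q-EI)^{-1}_{1J}\big|\le\frac1{\min_j|\rho_j-E|}.
$$
Here $\sqrt{\mu_1\mu_J}\ge1/K$. Also $c_J\le K^3+1$, because the last bin has length at least one.

Take $E=q(1-y)/y$ with $0<y\le1$. Then $|\rho_j-E|\ge q|y-z_j|$ and $1-E/\rho_j=(1-z_j/y)/(1-z_j)$. Taking logarithms and subtracting (15) yields
$$
\sum_j\ln\frac{|1-z_j/y|}{1+z_j/\kappa}\ge-T-O(\ln K)+\ln\min_j|y-z_j|.\tag{16}
$$

*3) An averaging measure.* We will average (16) over $y$. Define
$$
y_0=\frac{q\zeta^2}{1-p\zeta^2},\qquad
\sigma=\sqrt{\frac{1+\kappa}{y_0+\kappa}},\qquad
\alpha=\frac{1-y_0}{2\sigma}.
$$
By (10), $\sqrt{y_0}=\kappa S(\Delta)$, $\alpha=\kappa S'(\Delta)$, and $\sigma\sqrt{y_0}=\zeta$. On $(y_0,1)$, let
$$
m(y)=\frac1\pi\sqrt{\frac{y-y_0}{1-y}}\,\Big(\frac1\alpha-\frac\sigma{y+\kappa}\Big).
$$
This is nonnegative when $2(y_0+\kappa)\ge1-y_0$, which is the first inequality in (12).

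Let $w(z)=\sqrt{(z-y_0)/(z-1)}$, analytic off $[y_0,1]$ with $w(\infty)=1$. We claim that
$$
\int_{y_0}^1\frac{m(y)}{z-y}\,dy=\frac1{z+\kappa}-\frac1\alpha+w(z)\Big(\frac1\alpha-\frac\sigma{z+\kappa}\Big).\tag{17}
$$
The right side has no pole at $-\kappa$, since $w(-\kappa)=1/\sigma$. At infinity it is $1/z+O(z^{-2})$, by the choice of $\alpha$. Its jump across the cut is $-2\pi\mathrm i\,m(y)$, and its endpoint singularities have order at most $1/2$. Cauchy's formula proves (17) and shows that $\int m=1$.

For $z\in[0,1]$, consider
$$
\Psi(z)=\frac z\alpha-\ln(1+z/\kappa)+\int_{y_0}^1\ln|1-z/y|\,m(y)\,dy.
$$
This function is continuous because $m\in L^{3/2}$, and $\Psi(0)=0$. Taking real parts of the boundary values in (17) shows that $\Psi$ is constant on $[y_0,1]$. On $(0,y_0)$,
$$
\Psi'(z)=w(z)\Big(\frac1\alpha-\frac\sigma{z+\kappa}\Big)
=\frac d{dz}\Big[2\operatorname{artanh}(\sigma w(z))-\frac{\sqrt{(y_0-z)(1-z)}}\alpha\Big].
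$$
Thus $\Psi(y_0)=\sqrt{y_0}/\alpha-\Delta=S(\Delta)/S'(\Delta)-\Delta$, which is nonnegative by (12). The derivative can change sign only from negative to positive, so the maximum on $[0,y_0]$ is at an endpoint. Therefore
$$
\Psi(z)\le S(\Delta)/S'(\Delta)-\Delta\qquad(0\le z\le1).\tag{18}
$$
This also holds when $\Delta=0$, since then $y_0=0$ and $\Psi=0$.

*4) Averaging.* Since $m(y)=O((1-y)^{-1/2})$, Jensen's inequality gives
$$
-\int\ln\min_j|y-z_j|\,m(y)\,dy\le4\ln\sum_j\int|y-z_j|^{-1/4}m(y)\,dy=O(\ln K).
$$
Integrating (16) against $m$ now yields
$$
\frac1\alpha\sum_jz_j\le T+\sum_j\Psi(z_j)+O(\ln K).
$$
Multiply by $\alpha/\kappa=S'(\Delta)$ and apply (14) and (18). ∎

### C. Reducing the observations to grid counts

**Lemma 3 (Reduction to a grid).** *Consider any release rules with exponential delays and expected cost $B$. In each case below, the grid channel uses no more particles per release sequence than the original rules.*

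1. *The counts in $M$ intervals can be simulated from a grid channel with $J=M$.*
2. *For $0<\delta\le1/2$, all arrival times can be simulated from a grid channel with $J=\lceil T/\delta^2\rceil+1$ and a side record satisfying*
$$
\sum_i\mathbb E\iota_i=O\big(\sqrt{(T+1)\delta B}\big).
$$
*The implied constant depends only on $p$.*

*Proof.* Regard a particle as leaving the medium at rate one and being absorbed, on leaving, with probability $p$.

For the first claim, consider a release at $\tau$ in a counting interval $(s,s']$. Move it to $s$ with probability $(1-e^{-(s'-\tau)})/(1-e^{-(s'-s)})$, and to $s'$ otherwise. Its probability of leaving in that interval is unchanged. By memorylessness, so is the law of its count record. Delete releases at $T$, and extend the last interval to $T+2$. The original last count is a binomial thinning of the new one.

For the second claim, round each release time $\tau$ up to a multiple $\tau'$ of $\delta^2$. With probability $1-\delta$, release the particle at $\tau'$ into the grid channel. Otherwise, make it a *side particle* with arrival density
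$$
\tilde f_\tau(t)=\frac p\delta\Big[e^{-(t-\tau)}\mathbb 1\{t>\tau\}-(1-\delta)e^{-(t-\tau')}\mathbb 1\{t>\tau'\}\Big].
$$
This density has mass $p$. Since $\tau'-\tau\le\delta^2$, it is at least $\frac p2e^{-(t-\tau)}$ for $t>\tau$. The mixture has the original arrival law.

Include these choices in the descriptions, and let the side record consist of all arrival times of side particles. Given the grid counts, the other arrival times are independent truncated exponentials in their bins. The receiver can therefore simulate its original observation.

To bound $\iota_i$, suppose a side particle is inserted at $\tau$ when $k-1$ side particles released in $(\tau-1,\tau]$ are present. Put $c_0=\min\{p/(2e),q\}$. For an interval $V\subset(\tau,\infty)$, let $m_V=\int_Ve^{-(t-\tau)}dt$. Call an arrival with density proportional to $e^{-t}$ on $V$ a *$V$-arrival*.

The law of each earlier particle has a mixture component of weight $2c_0m_V$ in which a $V$-arrival and no arrival are equally likely. Let $Z\sim\operatorname{Bin}(k-1,2c_0m_V)$ count the particles drawn from this component. The total variation distance between $\operatorname{Bin}(Z,1/2)$ and its unit shift equals its largest mass, which is at most $(Z+1)^{-1/2}$. Adding one $V$-arrival therefore changes the law of the side record by at most
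$$
\mathbb E(Z+1)^{-1/2}\le(2c_0m_Vk)^{-1/2}.
$$

The inserted particle produces a $V$-arrival for $V=(\tau,\tau']$ with probability $pm_V/\delta$, and here $m_V\le\delta^2$. Its only other possible arrival is a $V$-arrival for $V=(\tau',\infty)$, where $m_V\ge1/2$. The insertion thus costs $O(k^{-1/2})$ in total variation.

Split $[0,T]$ into at most $T+1$ half-open unit windows. In each window, order the released side particles by release time, breaking ties by a fixed rule. Start from the side record without transmitter $i$, and insert its particles in this order. When the particle of rank $k$ is inserted, all its $k-1$ predecessors are present.

Summed over transmitters, a window with $N$ side particles costs $O(\sum_{k\le N}k^{-1/2})=O(\sqrt N)$. Since $W_i$ is equiprobable, $\mathbb E\iota_i$ is at most twice the expected cost of inserting transmitter $i$. The expected number of released side particles is $\delta B$. Cauchy–Schwarz over the windows and Jensen's inequality finish the proof. ∎

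## V. The Exact Tradeoff among Budget, Duration, and Counting Intervals

### A. Recovering the total from overlapping groups

The decoder below does not require the individual group estimates to be correct. It relies on the fact that, after whitening, an error pattern that changes the total has at least the energy of a single error, at every spacing.

**Lemma 4 (Decoding the total).** *Assume exponential delays, and fix $\Delta>0$ and $\gamma>0$. There is an integer $L$ with the following property. If $G=K^{b+o(1)}$ with $0<b<1$, then GOC releases with*
$$
n=\Big\lceil\frac{4(1+\gamma)K\ln G}{G\,S(\Delta)}\Big\rceil
$$
*allow $P_{\rm e}\to0$ from the counts in the first $G+L$ intervals of width $\Delta$.*

*Proof.* Put $r=e^{-\Delta}$, and define $\phi\in(0,1)$ by
$$
\frac\phi{(1-\phi)^2}=\frac r{q(1-r)^2}.
$$
Since $4r/(1-r)^2=\zeta^{-2}-1$, this gives $S(\Delta)=p(1-\phi)/[q(1+\phi)]$. Choose $\theta\in(0,1)$ with $(1+\gamma)(1-\theta)^4>1$. Then choose $L$ with $2/\sqrt{L(1-\phi^2)}<\theta$.

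For a sequence $v$ indexed by the positive integers, let
$$
(\mathsf Hv)_k=\sqrt{1-\phi^2}\sum_{j\le k}\phi^{k-j}v_j.
$$
Let $\|v\|_*$ be the largest Euclidean norm of $\mathsf Hv$ on a window of $L$ consecutive indices in $[1,G+L]$.

Write $\boldsymbol U=(U_1,\dots,U_G,0,\dots)$. With $Y_0=0$, the statistics
$$
\tilde U_k=\frac{Y_k-rY_{k-1}}{np(1-r)}
$$
are unbiased for its entries. The decoder chooses a feasible vector of group sums $\hat{\boldsymbol U}$ that minimizes $\|\tilde{\boldsymbol U}-\hat{\boldsymbol U}\|_*$. It outputs the sum of the entries.

*1) Small noise gives the correct total.* Every finitely supported integer sequence $e$ satisfies
$$
\|\mathsf He\|_2^2=\sum_{j,k}\phi^{|j-k|}e_je_k\ge\Big|\sum_je_j\Big|.\tag{19}
$$
To see the inequality, cut the integers into blocks by deleting each link between neighbors independently with probability $1-\phi$. The double sum is the expected sum of the squared block totals. Each block total is an integer, so its square is at least its absolute value.

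Suppose that $\|\tilde{\boldsymbol U}-\boldsymbol U\|_*\le(1-\theta)/2$. Then $e=\hat{\boldsymbol U}-\boldsymbol U$ satisfies $\|e\|_*\le1-\theta$. Put $x=\mathsf He$ and $x_0=0$. Every window contains an index with $|x_k|\le L^{-1/2}$. Hence $[1,G]$ is covered by consecutive pieces $(k,k']\subset[1,G+L]$ of length at most $L$ with $|x_k|,|x_{k'}|\le L^{-1/2}$.

Let $e'$ be the restriction of $e$ to one piece. Then
$$
(\mathsf He')_j=\begin{cases}0,&j\le k,\\ x_j-\phi^{j-k}x_k,&k<j\le k',\\ \phi^{j-k'}x_{k'}-\phi^{j-k}x_k,&j>k'.\end{cases}
$$
Thus $\|\mathsf He'\|_2\le1-\theta+2/\sqrt{L(1-\phi^2)}<1$. By (19), the errors on each piece sum to zero, so the total is correct.

*2) The noise is small.* Condition on bits satisfying (9). For a unit vector $a$ supported on a window, define $v_j=\sqrt{1-\phi^2}\sum_{k\ge j}\phi^{k-j}a_k$ for all $j\in\mathbb Z$. Then $a^{\mathsf T}\mathsf H\tilde{\boldsymbol U}=\sum_{j\ge1}v_j\tilde U_j$.

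A particle of group $g$ is absorbed in interval $k\ge g$ with probability $p(1-r)r^{k-g}$. It then contributes $(v_k-rv_{k+1})/[np(1-r)]$ to this sum. Its contribution is $O(1/n)$ and has mean $v_g/n$. The variance can only increase if we place $n\bar U$ particles at every $g\in\mathbb Z$. It is therefore at most
$$
\frac{\bar U}n\sum_{k\in\mathbb Z}\Big[\frac{(v_k-rv_{k+1})^2}{p(1-r)^2}-v_k^2\Big]
=\frac{\bar Uq}{np}\sum_{k\in\mathbb Z}\frac{(v_k-\phi v_{k+1})^2}{(1-\phi)^2}
=\frac{\bar U}{nS(\Delta)}.
$$
The first equality uses
$$
\sum_k(v_k-sv_{k+1})^2=(1-s)^2\sum_k v_k^2+s\sum_k(v_k-v_{k+1})^2
$$
with $s=r$ and $s=\phi$. The second uses $v_k-\phi v_{k+1}=\sqrt{1-\phi^2}\,a_k$.

Since $\bar U\to\infty$, (1) gives
$$
\Pr\big\{|a^{\mathsf T}\mathsf H(\tilde{\boldsymbol U}-\boldsymbol U)|\ge(1-\theta)^2/2\big\}\le2G^{-(1+\gamma)(1-\theta)^4+o(1)}=o(1/G).
$$
Take a union bound over the $G+1$ windows and a fixed $\theta$-net of the unit sphere in $\mathbb R^L$. The Euclidean norm is at most $1/(1-\theta)$ times the maximum over this net. Hence $\|\tilde{\boldsymbol U}-\boldsymbol U\|_*\le(1-\theta)/2$ with probability $1-o(1)$. ∎

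### B. The threshold

**Theorem 2 (Exponential delays).** *Let $F(t)=p(1-e^{-\lambda t})$, and let $M$ be a positive integer or $\infty$. Suppose that $G_K=\min\{\lambda T,M\}=K^{b+o(1)}$ with $0<b<1$. Put $\Delta_K=\max\{\Delta_*,\lambda T/M\}$. Then*
$$
R_K=\frac{4\Delta_K}{S(\Delta_K)}\,\frac{K^2\ln G_K}{\lambda T}
$$
*is a sharp threshold.*

*Proof.* Take $\lambda=1$. By passing to subsequences, assume that $T/M\to\Delta_0\in[0,\infty]$. If $\Delta_0=\infty$, then $S(\Delta_K)\to p/q$ and Theorem 1 applies. Otherwise $T=\Theta(G_K)$, and $\Delta_K$ tends to $\bar\Delta=\max\{\Delta_*,\Delta_0\}$.

For achievability, fix $\Delta>\bar\Delta$ and apply Lemma 4 with $G=\lfloor T/\Delta\rfloor-L-1$. For large $K$, this uses fewer than $M$ intervals, all ending before $T$. Partition the remaining time arbitrarily. Since $S(\Delta)/\Delta$ is continuous, the budget can be brought within any fixed factor greater than one of $R_K$. The expected cost is half the budget.

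For the strong converse, put $n=(1-\gamma)R_K/K=K^{1-b+o(1)}$ and $c=(1-b)/4$.

- If $\Delta_0>0$, use the first part of Lemma 3, with $J=M$.
- If $\Delta_0=0$, give the receiver all arrival times and use the second part with $\delta=K^{-c}$. Then $J=K^{1-2c+o(1)}$. Since $B\le Kn$, we also have $\sum_i\mathbb E\iota_i\le K^{1-c/2+o(1)}$.

In both cases $J\le K^{1-c}$ for large $K$. Apply Lemma 2 at $\bar\Delta$. If $\bar\Delta=\Delta_*$, the coefficient of $J$ vanishes. Otherwise $J=M\sim T/\bar\Delta$. Either way,
$$
\Phi=(1+o(1))\,T\,S(\bar\Delta)/\bar\Delta.
$$
Hence $n\Phi=(4+o(1))(1-\gamma)bK\ln K$. Lemma 1, applied with $\gamma/2$, and (3) give $P_{\rm e}\to1$. ∎

**Corollary 1 (All arrival times and finite sampling rates).** *Assume exponential delays, $\lambda T=K^{b+o(1)}$ with $0<b<1$, and fixed $\epsilon\in(0,1)$. When all arrival times are observed,*
$$
N^\star_\epsilon\sim2B_\epsilon^\star\sim C_p\,\frac{K^2\ln(\lambda T)}{\lambda T},\qquad
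C_p=\begin{cases}8\sqrt{1-p}/p,&p\le2/3,\\[2pt] 4\Delta_*/S(\Delta_*),&p>2/3.\end{cases}
$$
*For fixed $\Delta>0$, a receiver with $M\sim\lambda T/\Delta$ intervals has the same leading constant if and only if $\Delta\le\Delta_*$. Such a $\Delta$ exists if and only if $p>2/3$.*

*Proof.* Apply Theorem 2, and use the strict decrease of $S(\Delta)/\Delta$ beyond $\Delta_*$. ∎

## VI. Numerical Values and Discussion

For exponential delays and a fixed spacing $\Delta/\lambda$, the sufficient budget in [1, Sec. V-B] has leading constant $8\Delta/[p(1-e^{-\Delta})^2]$ in the units of Corollary 1. Its minimum over $\Delta$ is about $19.64/p$. The table compares this guarantee with the optimum. The entries are evaluations of asymptotic formulas and do not describe a particular finite network.

| $p$ | $\Delta_*$ | Optimal constant $C_p$ | Guarantee from [1] |
|---|---|---|---|
| 0.25 | 0 | 27.71 | 78.6 |
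| 0.5 | 0 | 11.31 | 39.3 |
| 2/3 | 0 | 6.93 | 29.5 |
| 0.8 | 2.3 | 4.29 | 24.6 |
| 0.9 | 3.7 | 2.35 | 21.8 |

The transition reflects two sources of noise. When many particles are lost, a burst remains noisy however long the receiver waits, and the optimum is approached by letting the spacing tend to zero. When losses are rare, the count from an isolated burst is nearly deterministic, so it pays to leave time between groups.

## VII. Conclusion

When the limiting resource grows as $K^{b+o(1)}$ with $0<b<1$, the particle budget for exact counting has an explicit sharp threshold in two settings. For long counting intervals, the threshold depends on the delay distribution only through $p$, and the GOC scheme of [1] attains it. For exponential delays, GOC releases with a suitable spacing and decoder attain it at every sampling rate. With all arrival times observed, the optimal spacing becomes positive once $p$ exceeds $2/3$.

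We have not determined the constant for diffusion when $T/M$ stays bounded or all arrival times are observed. The constants at fixed duration and the finite-network optimum also remain open.
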